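# A logarithm-free scenario bound for general decision procedures, via greedy removal in random order

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the scenario approach, a decision is computed from N independent and identically distributed observations. Its violation probability is then judged from the length s of a support sub-sample, a part of the data that reproduces the decision. For procedures that are only required to satisfy the observed scenarios, Campi, Garatti and Ramponi proved a bound of order s ln(N/s)/N. Later results remove the logarithm by assuming that the procedure is stable, consistent or ordered. We remove it without these assumptions, provided that the support sub-sample comes from one pass of the standard greedy algorithm run in random order. For permutation-invariant procedures the natural order works as well. With confidence 1 − β, the violation probability is then at most 3(s + 2 + ln(1/β))/N. The proviso cannot be dropped: for order-dependent procedures and the natural order, the logarithm is necessary. The coefficient of s can be lowered to 2.46 at the expense of the other terms, but not to 3/2. With the same greedy algorithm, we also obtain a two-sided bound for decisions that violate some of the observed scenarios.**

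Keywords: Scenario approach, data-driven decision making, non-convex optimization, sample compression, random greedy algorithms.

## I. Introduction and goal of the paper

Data-driven designs often come from local solvers, heuristics, or rules in which the observations supply the available options as well as the constraints. Such procedures can react erratically to the data. Adding an observation that the current decision already satisfies may, for instance, produce a completely different decision. This paper is about certifying their output without a separate validation set.

We work in the setup of Campi, Garatti and Ramponi [1]. The *scenarios* $\delta^{(1)},\dots,\delta^{(N)}$ are drawn independently from a space $\Delta$ according to an unknown probability $\mathsf P$. Decisions lie in an arbitrary set $\Theta$, and each $\delta$ determines a set $\Theta_\delta\subseteq\Theta$. A decision *satisfies* $\delta$ if it lies in $\Theta_\delta$, and *violates* it otherwise. A *procedure* is a family of maps $\mathcal A_m:\Delta^m\to\Theta$, $m\ge0$. All quantities are assumed measurable.

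For $I\subseteq[N]:=\{1,\dots,N\}$, let $\theta_I$ be the output of $\mathcal A_{|I|}$ on the scenarios indexed by $I$, listed in their original order. The scenario decision is $\theta_N^*:=\theta_{[N]}$. The only hypothesis that [1] places on the procedure is the following.

**Assumption 1.** For every $m$, the output of $\mathcal A_m$ satisfies all $m$ scenarios in its input. □

### A. Goal of the paper

**Definition 1.** The *violation probability* of $\theta$ is $\mathsf V(\theta):=\mathsf P\{\delta:\theta\notin\Theta_\delta\}$. A set $I\subseteq[N]$ is *supporting* if $\theta_I=\theta_N^*$. The scenarios it indexes form a *support sub-sample*. □

Theorem 1 of [1] states that, if $\varepsilon(N)=1$ and

$$\sum_{k=0}^{N-1}\binom Nk(1-\varepsilon(k))^{N-k}=\beta, \tag{1}$$

then $\mathsf V(\theta_N^*)\le\varepsilon(s_N^*)$ with confidence $1-\beta$. Here $s_N^*$ is the length of the support sub-sample that the user has found.

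Since $\binom Nk\ge(N/k)^k$, condition (1) forces $\varepsilon(k)\ge1-(k/N)^{k/N}$, which is about $(k/N)\ln(N/k)$ for $k\ll N$. Our goal is to replace this by a constant multiple of $k/N$, under Assumption 1 alone and without altering the decision.

### B. Discussion on existing results

Condition (1) is a union bound over sub-samples, as in the compression bounds of [2], [3]. Known improvements rely on further structure.

For convex programs, bounds without the logarithm are given in [4], [5]. For *stable* compression schemes, in which deleting observations outside the compression set has no effect, the logarithm is removed in [6], [7]. Campi and Garatti obtain $k/N$ plus lower-order terms for such schemes [8], and for *consistent* procedures, which include exactly solved non-convex programs [9]. The bound of [8] is shown to be tight in [10], and a margin of order $N^{-1/2}$, uniform in $k$, is obtained in [11]. For *ordered* (LP-type) procedures, Calafiore [12] determines the exact worst-case confidence of every nondecreasing $\varepsilon(\cdot)$.

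In all these settings, a small sub-sample that determines the decision keeps doing so when other scenarios are put back. Assumption 1 does not give this property, and Section IV shows that one of the examples of [1] lacks it. The Pick-to-Learn method [13] enforces the property by wrapping a procedure in an outer loop, but in general it certifies a different decision. To our knowledge, (1) has remained the best bound in terms of support length under Assumption 1 alone.

### C. The approach of this paper

The logarithm cannot be removed for arbitrary support sub-samples (see [3] and Appendix A). We therefore use information that (1) ignores, namely how the sub-sample was found.

The algorithm proposed in [1] tries to remove the scenarios one at a time. Suppose it examines them at independent uniform times in $(0,1)$. We show that, whatever the procedure, the number of scenarios that it refuses to remove by time $t$ is distributed as a mixture of binomials with success probability $t$. Thus, if few refusals are likely, having no refusal before time $t$ cannot be too unlikely. When there is no such refusal, the scenarios examined by time $t$ act as an ordinary validation set.

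Holding out a part of the sample that misses the support is an idea found in [14], [6], [7], and uniform times are a standard device for random greedy processes [15]. The new ingredient is the binomial mixture property, which takes the place of stability.

### D. Structure of the paper

The main theorem is stated in Section II and proved in Section III. Section IV gives examples, and Section V drops Assumption 1. The Appendix contains two lower bounds.

## II. Generalization result

The following is the greedy algorithm of [1, Section II], with the order of examination randomized.

1. Draw $U_1,\dots,U_N$ independently and uniformly from $(0,1)$, independently of the scenarios. Set $L\leftarrow[N]$.
2. Examine the indexes $i$ in increasing order of their *times* $U_i$. If $L\setminus\{i\}$ is supporting, *remove* $i$ from $L$. Otherwise *keep* it.
3. Return $L$.

As in [1], this takes $N$ further calls to the procedure and returns a supporting set. Except in Appendix A, $s_N^*$ henceforth denotes the size of this set, and $\mathbb P$ is the joint law of scenarios and times. For $t\in(0,1)$, let

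$$r_t:=\#\{i:\ i\text{ is kept and }U_i\le t\},$$

so that $r_t\le s_N^*$. For $\varepsilon\in[0,1]$ and integers $n,k\ge0$, define

$$F_t(n,k):=\sum_{i=0}^{\min\{k,n\}}\binom ni t^i(1-t)^{n-i},\qquad K_t(\varepsilon):=\left\lfloor N\,\frac{\ln(1-t\varepsilon)}{\ln(1-t)}\right\rfloor .$$

**Theorem 1.** Let Assumption 1 hold, let $s_N^*$ and $r_t$ come from the algorithm above, and let $\beta\in(0,1)$. The following statements hold for every procedure, every $\mathsf P$ and every $N\ge1$.

(a) For all $t\in(0,1)$, $\varepsilon\in[0,1]$ and integers $k\ge0$,

$$\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon,\ r_t\le k\}\le F_t(K_t(\varepsilon),k). \tag{2}$$

(b) If $\varepsilon:\{0,\dots,N\}\to[0,1]$ satisfies $\varepsilon(N)=1$ and

$$\sum_{k=0}^{N-1}\min\left\{\binom Nk(1-\varepsilon(k))^{N-k},\ \inf_{0<t<1}F_t\big(K_t(\varepsilon(k)),k\big)\right\}\le\beta, \tag{3}$$

then $\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon(s_N^*)\}\le\beta$.

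(c) In closed form,

$$\mathbb P\left\{\mathsf V(\theta_N^*)>\frac{3\,\big(s_N^*+2+\ln(1/\beta)\big)}{N}\right\}\le\beta. \tag{4}$$

□

Each term in (3) is at most the corresponding term in (1). For the greedy sub-sample, part (b) is therefore never weaker than the theorem of [1]. Part (c) shows that the gain is a factor of order $\ln(N/k)$ when $\ln(1/\beta)\le k\ll N$. For example, take $N=10^5$, $s_N^*=100$ and $\beta=10^{-6}$. Splitting $\beta$ evenly in (1), as suggested in [1], certifies $0.81\%$, whereas (4) certifies $0.35\%$.

Part (a) also yields a smaller leading constant. Put

$$c(t):=\frac1{t^2}\ln\frac1{1-t},\qquad \varepsilon_{t,\beta}(k):=\frac{c(t)}N\left[\left(\sqrt k+\sqrt{\ln\frac{(k+1)(k+2)}\beta}\right)^2+1\right].$$

**Corollary 1.** Under the hypotheses of Theorem 1, for every fixed $t\in(0,1)$,

$$\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon_{t,\beta}(r_t)\}\le\beta .$$

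The same holds with $s_N^*$ in place of $r_t$. □

**Remark 1 (natural order).** Suppose every $\mathcal A_m$ is invariant under permutations of its input. Sorting the scenarios by their times gives another sample with law $\mathsf P^N$, and our algorithm is the natural-order algorithm applied to that sample. Hence all bounds stated in terms of $s_N^*$ hold for the algorithm of [1] with no randomization.

**Remark 2 (the constant).** Consider bounds of the form

$$\frac{a\,s_N^*+b\,(1+\ln(1/\beta))}N$$

with absolute constants $a$ and $b$. Since $c(0.7)<2.458$, Corollary 1 gives such a bound with $a=2.46$. For consistent procedures any $a>1$ is possible [8], [9]. Appendix B shows that $a=3/2$ is impossible under Assumption 1 alone. The lack of consistency thus costs a constant factor between $1.5$ and $2.46$, whose exact value we do not determine.

**Remark 3 (scope).** The length in Theorem 1 is the one obtained after a single pass. It can exceed the shortest support length, and it cannot in general be replaced by it. If a shorter sub-sample is available, one may apply (1) to it and take the better of the two certificates, assigning $\beta/2$ to each.

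## III. Proof of Theorem 1

### A. The law of the number of kept scenarios

In this subsection the sample is fixed, and $\mathsf Q$ denotes probability with respect to the times. No property of the family of supporting sets is used. We disregard the null event that two times coincide.

For $t\in(0,1]$, the *record* at time $t$ is the list

$$H=((i_1,u_1),\dots,(i_d,u_d)),\qquad u_1<\dots<u_d\le t,$$

of the indexes removed by time $t$, together with their times. The record does not reveal which other indexes have been examined. Call such a list *possible* if the $i_l$ are distinct and $[N]\setminus\{i_1,\dots,i_l\}$ is supporting for every $l\le d$. Every record is possible.

For a possible $H$, put $L_H(u):=[N]\setminus\{i_l:u_l<u\}$. For $j\notin\{i_1,\dots,i_d\}$, put

$$A_j:=\{u\in(0,t]:\ L_H(u)\setminus\{j\}\text{ is not supporting}\}.$$

This is a finite union of intervals determined by $H$.

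**Lemma 1.** Conditionally on the record $H$, the times $U_j$, $j\notin\{i_1,\dots,i_d\}$, are independent, and $U_j$ is uniform on $A_j\cup(t,1)$.

*Proof.* We claim that a possible $H$ is the record if and only if

$$U_{i_l}=u_l\ \text{ for all }l,\qquad U_j\in A_j\cup(t,1)\ \text{ for all other }j. \tag{5}$$

Suppose $H$ is the record. The current set just before any time $u\le t$ is then $L_H(u)$. An index $j$ that has not been removed either has $U_j>t$ or was kept at time $U_j$, in which case $U_j\in A_j$. This gives (5).

Conversely, assume (5). We show by induction over the examinations in $(0,t]$ that the current set just before time $u$ is $L_H(u)$. This holds at the first examination. If the examined index is some $i_l$, it is removed, because $H$ is possible. If it is another index $j$, it is kept, because $U_j\in A_j$, and the current set does not change. In both cases the induction continues, so the record is $H$.

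Now fix $(i_1,\dots,i_d)$, and consider the set of time vectors for which this is the sequence removed by time $t$. By (5), its section at $(u_1,\dots,u_d)$ is, up to a null set, the product $\prod_j(A_j\cup(t,1))$. The times are uniform on the unit cube, so the lemma follows from Fubini's theorem. □

**Lemma 2.** For $t\in(0,1)$ there are weights $w_0,\dots,w_N\ge0$ with sum one, depending on $t$ and on the sample, such that the law of $r_t$ under $\mathsf Q$ is $\sum_n w_n\,\mathrm{Bin}(n,t)$.

*Proof.* Let $a_j\le t$ be the Lebesgue measure of $A_j$. By Lemma 1, given the record, $r_t=\sum_j\mathbf 1\{U_j\in A_j\}$ is a sum of independent Bernoulli variables with parameters

$$q_j=\frac{a_j}{a_j+1-t}\le t .$$

A Bernoulli$(q_j)$ variable has the law of a product of independent Bernoulli$(q_j/t)$ and Bernoulli$(t)$ variables. Given all the first factors, the sum of these products is $\mathrm{Bin}(n,t)$, where $n$ is the number of first factors equal to one. Averaging over the first factors and over the record proves the lemma. □

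### B. Proof of parts (a) and (b)

Let $T:=\{i:U_i\le t\}$ and $T^c:=[N]\setminus T$. If $r_t=0$, all indexes in $T$ are removed, and therefore

$$r_t=0\quad\Longrightarrow\quad\theta_{T^c}=\theta_N^*. \tag{6}$$

By Assumption 1, $\theta_{T^c}$ then satisfies every scenario indexed by $T$.

The set $T$ is independent of the sample. Given $T$ and the scenarios indexed by $T^c$, the probability that $\theta_{T^c}$ satisfies all the others is $(1-\mathsf V(\theta_{T^c}))^{|T|}$. Since $|T|\sim\mathrm{Bin}(N,t)$,

$$\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon,\ r_t=0\}\le\mathbb E\big[(1-\varepsilon)^{|T|}\big]=(1-t\varepsilon)^N. \tag{7}$$

We now pass from $r_t=0$ to $r_t\le k$. Write $K=K_t(\varepsilon)$, so that $(1-t\varepsilon)^N\le(1-t)^K$. If $K\le k$, the right-hand side of (2) equals one, so assume $K>k$. With $\binom nk=0$ for $n<k$, define

$$b_n:=\binom nk\Big(\frac t{1-t}\Big)^k,\qquad G(n):=F_t(n,k)-b_K(1-t)^n .$$

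A binomial count first exceeds $k$ at trial $n+1$ when it equals $k$ after $n$ trials and the next trial succeeds. Thus $F_t(n,k)-F_t(n+1,k)=t\,b_n(1-t)^n$, and

$$G(n+1)-G(n)=t(1-t)^n(b_K-b_n).$$

Since $b_n$ is nondecreasing, $G$ attains its maximum at $n=K$. Also $G(K)\ge0$, because $b_K(1-t)^K$ is the last term of $F_t(K,k)$. By Lemma 2, for every sample,

$$\mathsf Q\{r_t\le k\}=\sum_nw_nF_t(n,k)\le G(K)+b_K\sum_nw_n(1-t)^n=G(K)+b_K\,\mathsf Q\{r_t=0\}.$$

The event $\{\mathsf V(\theta_N^*)>\varepsilon\}$ depends on the sample only. Integrating over it and using (7), we obtain

$$\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon,\ r_t\le k\}\le G(K)+b_K(1-t)^K=F_t(K,k).$$

This proves (a).

For (b), let $E_k:=\{s_N^*=k,\ \mathsf V(\theta_N^*)>\varepsilon(k)\}$, and note that $E_N$ is empty. Since $r_t\le s_N^*$, part (a) bounds $\mathbb P(E_k)$ by the infimum in (3).

The other term comes from the argument of [1]. On $E_k$, some set $I$ of size $k$ has $\mathsf V(\theta_I)>\varepsilon(k)$ while $\theta_I$ satisfies the other $N-k$ scenarios. For a fixed $I$ this has probability at most $(1-\varepsilon(k))^{N-k}$, and there are $\binom Nk$ such sets. Summing the smaller of the two bounds over $k$ proves (b). □

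### C. Proof of part (c)

The next lemma does not use Assumption 1, and it will serve again in Section V.

**Lemma 3.** Let $Y\ge0$ be a function of the sample, and suppose that, for some $C\ge1$,

$$\mathbb P\{Y>y,\ r_{3/4}=0\}\le Ce^{-y}\qquad\text{for all }y>0.$$

Then, for each $\lambda\in(0,1)$, with probability at least $1-\beta$,

$$Y\le\frac2\lambda\Big(s_N^*\ln3+\ln\frac1\beta\Big)+\frac1\lambda\ln\frac C{1-\lambda}.$$

*Proof.* Write $r=r_{3/4}$ and $p=\mathsf Q\{r=0\}$. If $X\sim\mathrm{Bin}(n,3/4)$, then $3^{-X}$ has mean $2^{-n}$, and $X=0$ with probability $4^{-n}$. Lemma 2 and Jensen's inequality give, for every sample,

$$\mathbb E_{\mathsf Q}\big[3^{-s_N^*}\big]\le\mathbb E_{\mathsf Q}\big[3^{-r}\big]=\sum_nw_n2^{-n}\le\Big(\sum_nw_n4^{-n}\Big)^{1/2}=\sqrt p .$$

By the hypothesis,

$$\mathbb E\big[pe^{\lambda Y}\big]=\mathbb E\big[e^{\lambda Y}\mathbf 1\{r=0\}\big]\le1+\int_0^\infty\lambda e^{\lambda y}\,Ce^{-y}\,dy\le\frac C{1-\lambda}.$$

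Applying Jensen's inequality once more,

$$\mathbb E\big[3^{-s_N^*}e^{\lambda Y/2}\big]\le\mathbb E\Big[\sqrt{pe^{\lambda Y}}\Big]\le\sqrt{\frac C{1-\lambda}} .$$

Markov's inequality concludes the proof. □

By (7), the variable $Y=\frac34N\,\mathsf V(\theta_N^*)$ satisfies the hypothesis of Lemma 3 with $C=1$. Taking $\lambda=44/45$, we get, with probability at least $1-\beta$,

$$N\,\mathsf V(\theta_N^*)\le\frac{30}{11}\Big(s_N^*\ln3+\ln\frac1\beta\Big)+\frac{15}{11}\ln45 .$$

Since $\frac{30}{11}\ln3<3$ and $\frac{15}{11}\ln45<6$, this implies (4). □

### D. Proof of Corollary 1

We use a classical form of the Chernoff bound, cf. [16]. If $X$ is binomial with mean $\mu$ and $y>0$, then

$$\mathbb P\{\sqrt X\ge\sqrt\mu+\sqrt y\}\le e^{-y},\qquad\mathbb P\{\sqrt X\le\sqrt\mu-\sqrt y\}\le e^{-y}. \tag{8}$$

Indeed, for $\mu>0$ the Chernoff exponent of either tail at $x$ is at least $x\ln(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, because $\ln(x/\mu)\ge2(1-\sqrt{\mu/x})$.

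Fix $k$, and put $\varepsilon=\varepsilon_{t,\beta}(k)$ and $\ell=\ln((k+1)(k+2)/\beta)$. Only the case $\varepsilon<1$ matters. From $-\ln(1-t\varepsilon)\ge t\varepsilon$ we get

$$t\,K_t(\varepsilon)\ge\frac{N\varepsilon}{c(t)}-t\ge(\sqrt k+\sqrt\ell)^2 .$$

By (2) and (8),

$$\mathbb P\{\mathsf V(\theta_N^*)>\varepsilon,\ r_t=k\}\le e^{-\ell}=\frac\beta{(k+1)(k+2)} .$$

These bounds sum over $k$ to at most $\beta$. The statement for $s_N^*$ follows because $\varepsilon_{t,\beta}$ is increasing. □

## IV. Examples: ball coverings and optimization programs

### A. Ball coverings

In [1, Section V-E] the scenarios are points in the plane. The decision is a smallest family of balls of a given radius that are centered at scenarios and cover all of them. Ties are resolved by the mean distance of the centers from the origin.

This procedure is neither consistent nor ordered. To see this, take radius $3/2$ and the points $-2,-1,0,1,2$ on a coordinate axis. The decision has centers $\pm1$, and $\{-1,1\}$ is a support sub-sample. Yet the larger sub-sample $\{-1,0,1\}$ gives a single ball centered at $0$, which misses $\pm2$. The results of [9] and [12] therefore do not apply.

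The procedure does satisfy Assumption 1 and is permutation invariant. By Remark 1, Theorem 1 applies to the greedy algorithm in natural order. Take the figures used in [1], namely $N=1500$, $\beta=10^{-6}$ and length $12$, and suppose that this length was returned by the greedy algorithm. We have

$$K_{0.8}(0.049)=37,\qquad F_{0.8}(37,12)<4.9\cdot10^{-10}<\beta/N .$$

With $\beta$ split evenly, (3) certifies $4.9\%$, against the $5.8\%$ obtained in [1].

### B. Optimization programs

Consider a program, convex or not, that is solved exactly, with ties broken by a fixed total order. Then

$$\text{every superset of a supporting set is supporting.} \tag{9}$$

For such programs, [9] and [12] give a better leading constant than (4). We show that their constant is recovered by a certificate that remains valid when (9) fails. This is useful when one does not know whether a solver has reached the global optimum. Define

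$$\bar\varepsilon:=\inf_{g=2,3,\dots}\ \varepsilon_{1/g,\ \beta/(g(g-1))}(r_{1/g}).$$

**Proposition 1.** Under Assumption 1, $\mathbb P\{\mathsf V(\theta_N^*)>\bar\varepsilon\}\le\beta$. Moreover, let $k\ge2$ and condition on a sample satisfying (9) and on $s_N^*=k$. Then, with probability at least $1-1/k$,

$$\bar\varepsilon\le\frac g{g-1}\cdot\frac{(\sqrt k+3\sqrt{g\ell})^2}N,\qquad g=\lceil k^{1/3}\rceil,\quad\ell=\ln\frac{(k+2)^4}\beta .$$

For fixed $\beta$, the right-hand side is $(1+o(1))\,k/N$ as $k\to\infty$.

*Proof.* The first claim follows from Corollary 1 and $\sum_{g\ge2}1/(g(g-1))=1$.

For the second, apply Lemma 1 at time $1$, when the record determines the kept indexes. The set $L_H(u)$ shrinks as $u$ grows, so by (9) each $A_j$ is an interval with right endpoint $1$. A uniform point of such an interval is at most $1/g$ with probability at most $1/g$. Hence $r_{1/g}$ is conditionally dominated by $\mathrm{Bin}(k,1/g)$.

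By (8), $\sqrt{r_{1/g}}\le\sqrt{k/g}+\sqrt{\ln k}$ with probability at least $1-1/k$. The logarithm in the $g$-th term of $\bar\varepsilon$ is at most $\ell$, and so are $\ln k$ and $1$. The square bracket in that term is therefore at most $(\sqrt{k/g}+3\sqrt\ell)^2$. Finally, $c(1/g)\le g^2/(g-1)$. □

For degenerate programs, Corollary 1 can be much stronger than the bounds of [8], [9], which are never below $k/N$. In the unseen-symbols problem of [1, Section V-C], the decision is the set of observed symbols. Take $M$ equally likely symbols and $N\ge2M\ln(M/\beta)$. With probability at least $1-Me^{-N/(2M)}\ge1-\beta$, every symbol occurs at some time after $1/2$. In that case every support sub-sample has length at least $M$, but $r_{1/2}=0$. Corollary 1 then certifies $4\ln2\,(1+\ln(2/\beta))/N$, in place of at least $M/N$.

## V. Decisions that violate some scenarios

We now drop Assumption 1, so that the procedure is arbitrary. Let $\widehat{\mathsf V}$ be the fraction of the $N$ scenarios violated by $\theta_N^*$. The algorithm of Section II is unchanged. In particular, a violated scenario counts towards $s_N^*$ only if the algorithm keeps it.

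For general compression schemes, the corresponding bounds [17] contain a logarithm that cannot be avoided [18]. It was removed for stable schemes in [7]. The random greedy length removes it without stability.

**Theorem 2.** Let $s_N^*$ come from the algorithm of Section II. For every procedure, every $\mathsf P$, every $N\ge1$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,

$$\Big|\sqrt{\mathsf V(\theta_N^*)}-\sqrt{\widehat{\mathsf V}}\Big|\le6\sqrt\kappa,\qquad\kappa:=\frac{s_N^*+2+\ln(1/\beta)}N .$$

On this event, $|\mathsf V(\theta_N^*)-\widehat{\mathsf V}|\le12\sqrt{\widehat{\mathsf V}\kappa}+36\kappa$.

*Proof.* Let $t=3/4$ and $T=\{i:U_i\le t\}$. Let $X$ and $X'$ count the scenarios indexed by $T$ that are violated by $\theta_N^*$ and by $\theta_{T^c}$, respectively.

Given the sample, $X\sim\mathrm{Bin}(N\widehat{\mathsf V},t)$. Given $T$ and the scenarios indexed by $T^c$, $X'\sim\mathrm{Bin}(|T|,\mathsf V(\theta_{T^c}))$. Also $|T|\sim\mathrm{Bin}(N,t)$. By (8), outside an event of probability at most $6e^{-y}$, each of

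$$\Big|\sqrt X-\sqrt{tN\widehat{\mathsf V}}\Big|,\qquad\Big|\sqrt{X'}-\sqrt{|T|\,\mathsf V(\theta_{T^c})}\Big|,\qquad\Big|\sqrt{|T|}-\sqrt{tN}\Big|$$

is at most $\sqrt y$.

If in addition $r_t=0$, then (6), which does not use Assumption 1, gives $\theta_{T^c}=\theta_N^*$ and $X=X'$. Since $\mathsf V\le1$, the triangle inequality yields

$$\sqrt{tN}\,\Big|\sqrt{\mathsf V(\theta_N^*)}-\sqrt{\widehat{\mathsf V}}\Big|\le3\sqrt y .$$

Thus $Y:=\frac N{12}\big(\sqrt{\mathsf V(\theta_N^*)}-\sqrt{\widehat{\mathsf V}}\big)^2$ satisfies the hypothesis of Lemma 3 with $C=6$. Taking $\lambda=3/4$, we get, with probability at least $1-\beta$,

$$Y\le\frac83\Big(s_N^*\ln3+\ln\frac1\beta\Big)+\frac43\ln24\le3N\kappa ,$$

which is the first claim. The second follows from $|x^2-z^2|\le2z|x-z|+|x-z|^2$ for $x,z\ge0$. □

## Appendix

### A. The random order cannot be dispensed with

That general compression bounds need a logarithm goes back to [3]. The following construction shows that they still need it for the greedy algorithm in natural order.

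**Proposition 2.** Fix $k\ge1$ and $\eta\in(0,1)$. For every large $N$ there is a problem, with an order-dependent procedure satisfying Assumption 1, such that the following holds with probability tending to one as $N\to\infty$. The greedy algorithm run in the order $1,\dots,N$ returns $k$ scenarios, and $\mathsf V(\theta_N^*)=(1-\eta)k\ln N/N$.

*Proof.* Put

$$M=\lceil N^{1-\eta/2}\rceil,\qquad h=\lceil N^{1-\eta/4}\rceil,\qquad n=N-h,\qquad w=(1-\eta)\frac{\ln N}N .$$

A scenario consists of two independent parts, a *label* and a *location*. The label is uniform on $[M]$. The location takes each value in $[M]$ with probability $w$, and is $0$ otherwise. This is possible since $Mw\to0$. A decision is a set $\theta\subseteq[M]$, and it violates the scenarios whose location it contains. Thus $\mathsf V(\theta)=|\theta|w$.

On a list of length $m$, the procedure forms a proposal as follows.

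- If $m\ge n+k$, it looks for the $k$ smallest elements of $[M]$ that are not locations of the last $n$ entries. It proposes this set if it exists and each of its elements is a label among the first $m-n$ entries.
- If $k\le m<n+k$, it proposes the set of labels of the first $k$ entries.

The procedure returns the proposal if there is one and it satisfies the whole list. Otherwise it returns $\varnothing$. Assumption 1 holds.

Let $Z$ be the number of elements of $[M]$ that are not locations of the last $n$ scenarios of the sample. Its mean is $M(1-w)^n\ge(1-o(1))N^{\eta/2}$. Its variance is at most its mean, since $(1-2w)^n\le(1-w)^{2n}$. So $Z\ge k$ with probability tending to one. In that case, let $S$ consist of the $k$ smallest such elements.

Except with probability at most $k(1-1/M)^h+hkw+k/M\to0$, three further facts hold:

- every element of $S$ is a label among the first $h$ scenarios;
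- none of these $h$ scenarios has its location in $S$;
- the label of scenario $h+1$ is not in $S$.

Then $\theta_N^*=S$ and $\mathsf V(\theta_N^*)=kw$.

While the first $h$ scenarios are examined, a removal succeeds exactly when those that remain among them still carry all labels in $S$. (The third fact covers candidate lists of length $n+k-1$.) Exactly $k$ of them are therefore kept, one for each element of $S$. Every later candidate list starts with these $k$ scenarios and is shorter than $n+k$, so it yields $S$. Hence all remaining scenarios are removed. □

### B. The leading constant cannot be 3/2

**Proposition 3.** Let $s_N^*$ come from the algorithm of Section II. There is no constant $b$ such that

$$\mathbb P\Big\{N\,\mathsf V(\theta_N^*)>\tfrac32s_N^*+b\big(1+\ln(1/\beta)\big)\Big\}\le\beta$$

holds for all $N$, $\beta$, $\mathsf P$ and all permutation-invariant procedures satisfying Assumption 1.

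*Proof.* We use a random coding construction. Let $h$ be a large integer, and put

$$N=h^2,\qquad p=1/h,\qquad\rho=5e^{-4},\qquad M=\lfloor\rho^{-h}/4\rfloor .$$

Note that $e^{-12/5}<\rho<0.092$.

A scenario is a vector in $\{0,1,2\}^M$ with independent entries, which equal $0,1,2$ with probabilities $1-p$, $(1-\rho)p$, $\rho p$. Decision $j\in[M]$ violates the scenarios whose $j$-th entry is $1$, so that $N\,\mathsf V(j)>0.908h$. Decision $0$ satisfies every scenario.

View a list of $m$ scenarios as a matrix with $m$ rows. Call $j$ *eligible* if column $j$ contains no $1$ and at least $\min\{h,\,3h/5+pm\}$ entries equal to $2$. The procedure returns the smallest eligible $j$, or $0$ if there is none. It is permutation invariant and satisfies Assumption 1.

Let $G_j$ be the event that column $j$ of the full sample contains no $1$ and exactly $h$ entries equal to $2$. Since $h$ is a mode of $\mathrm{Bin}(N,p)$,

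$$\mathbb P(G_j)=\rho^h\binom Nhp^h(1-p)^{N-h}\ge\frac{\rho^h}{N+1}.$$

On $G_j$, define the *$j$-run* as the greedy pass in which a removal succeeds exactly when $j$ stays eligible. It depends only on column $j$ and on the times. Let $s$ be the length of its output.

*Step 1: the $j$-run is short.* Call a scenario *marked* if its $j$-th entry is $2$. The eligibility threshold is nondecreasing in $m$, so only marked scenarios are kept, and $s\le h$.

Let $u$ be the time of the last kept scenario. Let $n(u)$ and $z(u)$ be the numbers of scenarios and of marked scenarios with time greater than $u$. The failed removal at time $u$ shows that

$$s-1+z(u)<\frac{3h}5+p\,\big(s-1+n(u)\big).$$

Since $ps\le1$ and $p=h/N$,

$$s<\frac{3h}5+2+h\Big(\frac{n(u)}N-\frac{z(u)}h\Big).$$

By the Glivenko–Cantelli theorem, both fractions in parentheses converge to $1-u$, uniformly in $u$, in probability. For large $h$, therefore, $s\le0.602h$ with probability at least $1/2$ given $G_j$.

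*Step 2: the other decisions do not interfere.* Condition on column $j$ and on the times. The successive current lists of the $j$-run are nested, so the scenarios can be ordered to make each of these lists an initial segment.

Fix $j'\ne j$. The entries of column $j'$, read in this order, are still independent with their original law. Among the first $m$ of them, let $Z_m$ be the number of $2$'s, and let $\chi_m$ be the indicator that there is no $1$. The processes

$$W_m=\chi_m\,\rho^{-Z_m},\qquad W_m'=\chi_m\,e^{4(Z_m-pm)}$$

start at one. They are products of independent nonnegative factors with means $1$ and $e^{-4p}(1+4p)\le1$, respectively, and so they are supermartingales.

If $j'$ is eligible on the segment of length $m$, then $W_m\ge\rho^{-h}$ or $W_m'\ge e^{12h/5}\ge\rho^{-h}$. By Ville's inequality, a nonnegative supermartingale starting at one ever reaches $x$ with probability at most $1/x$. So the probability that some $j'\ne j$ is eligible on some initial segment is at most $2M\rho^h\le1/2$.

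When this does not happen, $\theta_N^*=j$ and the actual greedy pass coincides with the $j$-run. Indeed, on each list accepted by the $j$-run, $j$ is the only eligible decision, and on each rejected list it is not eligible.

*Step 3: conclusion.* The events just constructed are disjoint for different $j$. On each of them,

$$N\,\mathsf V(\theta_N^*)-\tfrac32s_N^*>0.908h-0.903h=0.005h .$$

Their total probability is at least

$$M\cdot\frac{\rho^h}{N+1}\cdot\frac14\ge\frac1{32(N+1)} .$$

Take $\beta=1/(64(N+1))$. For any fixed $b$, the term $b(1+\ln(1/\beta))$ is $O(\ln h)$, and so it is below $0.005h$ for large $h$. The proposed bound then fails with probability at least $2\beta$. □
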